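# A short proof of the Freund–Jarre–Schaible theorem on barriers for conic hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a self-concordant barrier with parameter $\mu\ge 1$ for a convex set with nonempty interior. Freund, Jarre, and Schaible found weights for which a combination of $F(y/t)$ and $-\log t$ is a self-concordant barrier for the conic hull of the set. They also showed that these weights give the smallest parameter that can be deduced from the pointwise inequalities defining a $\mu$-self-concordant barrier. Their proof solves a nested min-max problem by implicit differentiation. We prove the whole theorem, with the same constants, by completing one square in three binary quadratic forms. The resulting identities yield both the self-concordance inequality and the optimality of the weights.

*Key words:* Conic hull; Barrier function; Self-concordance; Interior-point method; Quadratic form

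## 1. Conic hulls and their barriers

The *conic hull* of a convex set $\mathcal S\subseteq\mathbb R^n$ is the convex cone

$$\tilde{\mathcal S}:=\{(y,t)\in\mathbb R^n\times\mathbb R \mid t>0,\ y/t\in\mathcal S\}. \tag{1}$$

It appears whenever an optimization problem over $\mathcal S$ is homogenized. For instance, suppose that $x_1>0$ on $\mathcal S$ and that the ratio $x_2/x_1$ is to be minimized there. The substitution $t=1/x_1$, $y=tx$ of Charnes and Cooper [2] and Schaible [7] turns this into the convex problem of minimizing $y_2$ over the section $y_1=1$ of $\tilde{\mathcal S}$. To treat the new problem by an interior-point method, one has to convert a barrier for $\mathcal S$ into a barrier for $\tilde{\mathcal S}$, preferably with little increase in the parameter.

Freund, Jarre, and Schaible [3, Theorem 4] gave such a conversion with constants that are optimal in a sense recalled below. The purpose of this note is to give a simpler, self-contained proof of their theorem.

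Section 2 fixes the terminology. Section 3 describes earlier work and contains the theorem and its proof. In Section 4, we compare the argument with the original one.

In all that follows, the convex set $\mathcal S$ has nonempty interior $\mathcal S^\circ$. It need not be bounded.

## 2. Self-concordance and self-limitation

A *barrier function* for $\mathcal S$ is a function $F:\mathcal S^\circ\to\mathbb R$ that tends to $\infty$ along every sequence converging to a boundary point of $\mathcal S$. The next two notions go back to Nesterov and Nemirovskii [6]; we use the names from [3]. In both, $\psi(\tau)=F(x+\tau h)$, and the inequality is required for all $x\in\mathcal S^\circ$ and $h\in\mathbb R^n$.

**Definition 1.** *A convex $C^3$ function $F$ on $\mathcal S^\circ$ is self-concordant if*

$$|\psi'''(0)|\le 2\,\psi''(0)^{3/2}. \tag{2}$$

**Definition 2.** *A convex $C^2$ function $F$ on $\mathcal S^\circ$ is self-limiting with parameter $\mu$ if*

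$$\psi'(0)^2\le\mu\,\psi''(0). \tag{3}$$

A barrier function with both properties is a *$\mu$-self-concordant barrier*. Since

$$(e^{-\psi/\mu})''=\mu^{-2}e^{-\psi/\mu}\,\big((\psi')^2-\mu\psi''\big),$$

condition (3) says that $e^{-F/\mu}$ is concave. This reformulation is well known; see, e.g., [1, Section 5.3.4].

## 3. Main result

Given a $\mu$-self-concordant barrier $F$ for $\mathcal S$, we consider the functions

$$F^+(y,t)=\vartheta F(y/t)-\vartheta\alpha\mu\log t,\qquad \vartheta,\alpha>0. \tag{4}$$

This family is due to Nesterov and Nemirovskii [6, Proposition 5.1.4], who obtained the parameter $800\mu$. The theorem of [3] lowers the factor $800$ to a number between $9.48$ and $24.37$, depending on $\mu$. Nesterov [5] later gave a simple proof of a variant with the weaker bound $(3.08\sqrt\mu+3.57)^2$, which is about $44.2$ for $\mu=1$. Hildebrand [4] characterized the functions whose logarithmically homogeneous extension is self-concordant; he quotes the theorem of [3] in order to relate this property to ordinary self-concordance. We know of no earlier proof of the exact statement other than the one in [3].

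**Theorem 3.** (Freund, Jarre, and Schaible [3]) *Let $F$ be a $\mu$-self-concordant barrier, $\mu\ge1$, for a convex set $\mathcal S\subseteq\mathbb R^n$ with nonempty interior. For*

$$\alpha=4+\frac3{\sqrt\mu},\qquad \vartheta=\frac1{\alpha\mu}\left(1+\frac{9(\alpha-1)}{\big(\alpha\sqrt\mu(\sqrt\alpha-2)-3\big)^2}\right), \tag{5}$$

*the function (4) is convex and is a self-concordant barrier for $\tilde{\mathcal S}$ with parameter $\vartheta\alpha\mu=\mu\gamma(\mu)$, where, with $\alpha$ as in (5),*

$$\gamma(\mu)=\frac1\mu+\frac19(\sqrt\alpha+2)^4\,\frac{\sqrt\alpha-1}{\sqrt\alpha+1}. \tag{6}$$

*The function $\gamma$ decreases strictly on $[1,\infty)$, and*

$$\gamma(1)=\frac{343+119\sqrt7}{27},\qquad \lim_{\mu\to\infty}\gamma(\mu)=\frac{256}{27}. \tag{7}$$

*The choice (5) is optimal when only the derivative bounds (10) below are used. That is, let $\vartheta,\alpha>0$ be such that the self-concordance inequality (13) holds for all real $s,p,q,r$ satisfying (10). Then $\vartheta\alpha\ge\gamma(\mu)$, with equality only for the pair (5).*

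**Proof.** Put

$$c=\sqrt\mu,\qquad a=\sqrt{4+3/c},\qquad b=\frac{a+2}3,\qquad k=\frac{2a}{a+1}. \tag{8}$$

Then $c\ge1$, $a>2$, $b>1$, $k>1$, and $1/c=b(a-2)$. In this notation, (5) and (6) read

$$\alpha=a^2,\qquad \vartheta=b^2k,\qquad \gamma(\mu)=a^2b^2k. \tag{9}$$

We work with (9) and check the substitution in Step 6.

*Step 1: Derivatives.* The map $(y,t)\mapsto(y/t,t)$ is a homeomorphism of the half-space $t>0$ that carries $\tilde{\mathcal S}$ onto $\mathcal S\times(0,\infty)$. Hence the interior of $\tilde{\mathcal S}$ is given by $t>0$, $y/t\in\mathcal S^\circ$.

Let $\vartheta,\alpha>0$ be arbitrary. Fix an interior point $(y,t)$ and a direction, written as $(h,-\sigma t)$. As in [6, 3], set $\phi(\rho)=F\big(y/t+\rho(h+\sigma y)/t\big)$. The restriction of $F^+$ to the chosen line is

$$\psi(\tau)=\vartheta\,\phi\Big(\frac{\tau}{1-\sigma\tau}\Big)-\vartheta\alpha\mu\log(1-\sigma\tau)-\vartheta\alpha\mu\log t .$$

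Let $s=c\sigma$, $q=\phi'(0)/c$, $p=\phi''(0)^{1/2}$, and $r=\phi'''(0)/2$. Conditions (3) and (2) for $F$ become

$$|q|\le p,\qquad |r|\le p^3. \tag{10}$$

The first three derivatives of $\tau/(1-\sigma\tau)$ at $0$ are $1$, $2\sigma$, and $6\sigma^2$, so the chain rule gives

$$\psi'(0)=\vartheta c(\alpha s+q),\qquad \psi''(0)=\vartheta D,\qquad \psi'''(0)=2\vartheta T, \tag{11}$$

where $D=\alpha s^2+2sq+p^2$ and $T=(\alpha s^3+3s^2q+3sp^2)/c+r$. We split $T$ as

$$T=\frac{sD}{c}+R,\qquad R=\frac{s^2q+2sp^2}{c}+r. \tag{12}$$

By (11), the self-concordance inequality for $F^+$ is

$$T^2\le\vartheta D^3. \tag{13}$$

*Step 2: Convexity, self-limitation, and the barrier property.* These hold for every $\alpha>1$. By (10),

$$\alpha D-(\alpha s+q)^2=\alpha p^2-q^2\ge0 .$$

Thus $D\ge0$ and $\psi'(0)^2\le\vartheta\alpha\mu\,\psi''(0)$. So $F^+$ is convex and self-limiting with parameter $\vartheta\alpha\mu$.

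Let $(y,t)$ tend to a boundary point $(\bar y,\bar t)$ of $\tilde{\mathcal S}$. If $\bar t>0$, then $\bar y/\bar t\in\partial\mathcal S$, and $F^+\to\infty$ because $F$ is a barrier. If $\bar t=0$, bound the concave function $e^{-F(x)/\mu}$ from above by one of its tangents $g^Tx+g_0$. Then

$$e^{-F^+(y,t)/(\vartheta\mu)}=t^\alpha e^{-F(y/t)/\mu}\le t^{\alpha-1}(g^Ty+g_0t)\to0,$$

and again $F^+\to\infty$.

*Step 3: Completing the square.* For real $s$ and $p$, put

$$u=p-2s,\qquad W=(u-as)^2,\qquad V=2(a+1)us .$$

Then

$$\begin{aligned}
a^2s^2-2sp+p^2&=u^2+a^2s^2+2us&&=W+V,\\
p^2+(2sp-s^2)/c&=u^2+a^2s^2+(4+2/c)us&&=W+bV,\\
\big(p+(a-2)s\big)^2&=u^2+a^2s^2+2aus&&=W+kV.
\end{aligned} \tag{14}$$

The second line uses $4+3/c=a^2$ and $2a+4+2/c=6b+2b(a-2)=2b(a+1)$. Write $P(s)=a^2s^2-2sp+p^2$. Since $W\ge0$ and $b,k>1$, it follows that

$$p^2+\frac{2sp-s^2}{c}\le bP(s),\qquad \big(p+(a-2)s\big)^2\le kP(s). \tag{15}$$

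*Step 4: Self-concordance.* Let $\alpha=a^2$ and assume (10). We claim that

$$|R|\le p^3+\frac{|s^2q+2sp^2|}{c}\le bpD. \tag{16}$$

The first inequality follows from $|r|\le p^3$. In the second, the left side is convex in $q$ and the right side is affine in $q$, so it suffices to consider $q=\pm p$. Both sides are unchanged under $(s,q)\mapsto(-s,-q)$, so we may take $q=-p$. After removing the common factor $p\ge0$, we have to show that

$$p^2+\frac{|2sp-s^2|}{c}\le bP(s).$$

If $2sp\ge s^2$, this is the first inequality in (15). Otherwise, since $c\ge1$, the left side is at most $(p-s)^2\le P(s)\le bP(s)$. This proves (16).

By (10), $P(|s|)\le D$. Hence (12), (16), and the second inequality in (15), applied at $|s|$, give

$$|T|\le\Big(\frac{|s|}{c}+bp\Big)D=b\big(p+(a-2)|s|\big)D\le b\sqrt k\,D^{3/2}.$$

This is (13) with $\vartheta=b^2k$.

*Step 5: Optimality.* Let $\vartheta,\alpha>0$ be any pair for which (10) implies (13). Choose $p>2$ with

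$$p(p-2)=\frac{a+2}{a}\,\alpha,$$

and take $s=1$, $q=-p$, $r=p^3$. These values satisfy (10), and

$$D=\alpha+p(p-2)=\frac{2(a+1)}{a}\,\alpha=\frac{4\alpha}{k},\qquad pV=2(a+1)\,p(p-2)=(a+2)D .$$

By the second line of (14), $R=p(W+bV)$. Therefore

$$T=b(a-2)D+pW+b(a+2)D=2abD+pW\ge 2abD,$$

and (13) yields

$$\vartheta\alpha\ge\frac{\alpha T^2}{D^3}\ge\frac{4\alpha a^2b^2}{D}=a^2b^2k .$$

Equality forces $W=0$, that is, $p=a+2$. Then $\alpha=a^2$, and consequently $\vartheta=b^2k$.

*Step 6: The constants.* Let $\alpha=a^2$. Since $1/\mu=b^2(a-2)^2$, formula (6) becomes

$$\gamma(\mu)=b^2\Big((a-2)^2+(a+2)^2\,\frac{a-1}{a+1}\Big)=\frac{2a^3b^2}{a+1}=a^2b^2k .$$

Next, $a^2c(a-2)-3=(a^2-a-2)/b=(a+1)/(cb^2)$. So the number $\vartheta$ in (5) satisfies

$$\vartheta a^2=\frac1\mu+9b^4\,\frac{a-1}{a+1}=\gamma(\mu).$$

This proves (9). Each of the positive factors $a^2$, $b^2$, $k$ increases strictly with $a$, and $a$ decreases strictly from $\sqrt7$ to the limit $2$ as $\mu$ runs through $[1,\infty)$. Hence $\gamma$ decreases strictly, from

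$$7\cdot\frac{11+4\sqrt7}{9}\cdot\frac{7-\sqrt7}{3}=\frac{343+119\sqrt7}{27}\qquad\text{to the limit}\qquad 4\cdot\frac{16}{9}\cdot\frac43=\frac{256}{27}.\qquad\square$$

## 4. Discussion

The proof in [3] starts from the same derivative formulas and then solves three nested optimization problems. It first maximizes $T^2/D^3$ over the direction, which leads to a root of a quadratic equation. It differentiates this root implicitly to find the worst value of $\phi'(0)$, and differentiates it again to minimize over $\alpha$. Self-limitation and the barrier property are quoted there from [6].

Steps 3–5 replace all three optimization problems, and Step 2 proves the two quoted facts. Once the multiple $sD/c$ has been split off, the inequality (13) of degree six follows from the two quadratic inequalities (15). Nothing is lost by estimating in two stages, because the gap in each of these inequalities is a multiple of the same square $W$. The identities (14) also account for the number $4+3/\sqrt\mu$: it is the coefficient of $s^2$ that appears in the second line when $p$ is replaced by $u+2s$, and for this value of $\alpha$ the three forms differ only in their mixed terms.

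Several ingredients come from earlier work. The reparametrization in Step 1 is from [6]. The extremal case $q=-p$, $r=p^3$ was identified in [3] and guided the choice of $W$, although our proof does not rely on that analysis. Reduction to the endpoints of an interval, an explicit square factor, and evaluation at test points also occur in Hildebrand's proof of [4, Theorem 1.5], where they are applied to a polynomial of degree six. What this note adds is the identities (14) and their use for both the upper and the lower bound.

Finally, the optimality statement has the same meaning here as in [3]. It concerns what can be deduced about the family (4) from the inequalities (10). For a particular set or a particular barrier, additional structure may permit a smaller parameter.
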